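# A NECESSARY AND SUFFICIENT CONDITION FOR TRACKING A MINIMUM THAT MOVES IN A BOUNDED SET WITH SUMMABLE DRIFT

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M_n$, $n=1,2,\dots$, be unknown functions on $R^k$. Suppose that their minima $\theta_n$ stay in a known bounded set and obey $\theta_{n+1}=g_n(\theta_n)+v_n$. The maps $g_n$ are known and arbitrary, and the $v_n$ are unknown with $\sum\|v_n\|<\infty$. The gradients of the $M_n$ are uniformly Lipschitz and point uniformly away from the minimum. A procedure observes a fixed number of values of $M_n$ at each step, with martingale difference errors of bounded conditional variance. It *tracks* if the distance from its observation points to $\theta_n$ tends to zero with probability one.

We determine exactly the laws $(g_n)$ for which some procedure tracks every such motion. The condition counts the times at which a small perturbation can displace the minimum within $\ell$ steps. When it holds, one procedure with four observations per step works for all these regression functions and errors. When it fails, no procedure works even for paraboloids with normal errors. For a law independent of time, tracking is possible exactly when no point carries pairs of arbitrarily slightly perturbed loops that separate by a fixed distance. The procedure proves existence and is not computationally efficient.

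## 1. INTRODUCTION

The Kiefer-Wolfowitz (KW) procedure [14] locates an extremum from noisy function values. Dupač [9], [10] adapted stochastic approximation to a target that moves nearly linearly. Known nonlinear laws of motion were treated for a moving root by Uosaki [19] and Sorour [17]. Our starting point is Sorour's paper [18], which proves convergence with probability one of the dynamic KW procedure when

$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad \sum\|v_n\|<\infty, \tag{1.1}$$

and the $g_n$ have Lipschitz constants $\gamma_n$ with $\sum(\gamma_n^2-1)^+<\infty$.

Further sufficient conditions for following a moving root are due to Ruppert [16] and to Chen and Uosaki [6]. Later work bounds the error by the size of the drift [2], [8], or by the deviation from a non-expansive law [12]. The structure of exact trackers without noise is studied in [3]. On the negative side, Lalley and Nobel [15] showed that homoclinic pairs can prevent the recovery of an orbit from noisy data. Wu and Santhanam [20] characterize eventual almost sure prediction abstractly, by decomposition into classes that are themselves predictable. To our knowledge, no condition on the $g_n$ in (1.1) was known to be both necessary and sufficient for tracking.

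Theorem 4.1 gives such a condition for motion in a known bounded set. It holds in every dimension and assumes nothing about the $g_n$, not even continuity. It also shows that knowing the shape of the regression function and the law of the errors does not enlarge the class of trackable laws.

For $g_n=g$ the condition becomes geometric (Theorem 7.1). It follows that a continuous map of a compact set with positive entropy is never trackable, while one with finitely many chain recurrent points always is. A circle homeomorphism conjugate to an irrational rotation is trackable exactly when the conjugacy is Lipschitz. We do not treat unbounded trends such as Dupač's, and we give no rate of convergence.

Several tools are borrowed. The alternative between an infinite tree and an ordinal rank follows the pattern of Bousquet et al. [4]. Cycling through countably many models appears in [20]. Exponential weights are standard [5], and learning a radius separately is in the spirit of [7]. Chains with small total error were introduced by Easton [11].

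Secs. 2 and 3 give the problem and the conditions. In sec. 4 we state the theorem and prove necessity. In secs. 5 and 6 we construct the procedure and prove its convergence. Sec. 7 treats laws independent of time.

## 2. DESCRIPTION OF THE PROBLEM

Let $K\subset R^k$ be a known bounded set. After a change of scale, $K$ lies in the closed unit ball $\mathbb B$. Let $g_n:K\to R^k$ be known maps. For a sequence $\theta=(\theta_n)_{n\ge1}$ in $K$ and $x\in R^k$, put

$$V_s(\theta)=\sum_{n\ge s}\|\theta_{n+1}-g_n(\theta_n)\|,\qquad J_s(x,\theta)=\|x-\theta_s\|+V_s(\theta).$$

We call $\theta$ a *path* if $V_1(\theta)<\infty$, and we assume that paths exist. The number $J_s(x,\theta)$ is the total perturbation needed to join $\theta$ from $x$ at time $s$ and follow it forever.

Let $\theta*_t\theta'$ be the path equal to $\theta$ before time $t$ and to $\theta'$ from time $t$ on. The triangle inequality gives

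$$V_s(\theta*_t\theta')\le V_s(\theta)+J_t(\theta_t,\theta'),\qquad s\le t. \tag{2.1}$$

A set of paths is a *tail set* if membership is unaffected by changing finitely many terms.

The minima of the regression functions $M_n:R^k\to R$ form an unknown non-random path $\theta$. A *procedure* makes a fixed number $p\ge1$ of observations at each time $n$. It chooses the points $x_{n,1},\dots,x_{n,p}$ successively, using earlier observations and its own independent random draws, and it receives $M_n(x_{n,i})+\xi_{n,i}$. It *tracks* if

$$\max_i\|x_{n,i}-\theta_n\|\longrightarrow0\quad\text{with probability one.}$$

For a KW procedure this means that the centre of the finite differences approaches $\theta_n$ and their span tends to zero.

## 3. CONDITIONS

**Conditions on the regression functions.** Let $D_n$ be the gradient of $M_n$, so that $D_n(\theta_n)=0$.

M1: There is a constant $A$ with $\|D_n(x)-D_n(y)\|\le A\|x-y\|$ for all $n,x,y$.

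M2: For every $\delta\in(0,1)$,
$$\inf_n\ \inf_{\delta\le\|x-\theta_n\|\le1/\delta}\langle x-\theta_n,D_n(x)\rangle>0.$$

We write $\kappa(\delta)>0$ for the same infimum over $\delta\le\|x-\theta_n\|\le2$. Condition M2 is that of [18], and M1 corresponds to the bound on the Hessian used there. Convexity is not assumed.

**Condition on the errors.**

E1: Given everything that precedes it, each $\xi_{n,i}$ has mean zero and variance at most a constant $\sigma^2$.

**Condition on the law.** Let $\mathcal A$ be a set of paths. A path $\theta$ has an *$(\epsilon,\eta)$-escape into $\mathcal A$ on $[s,s+\ell]$* if some $\theta'\in\mathcal A$ satisfies

$$J_s(\theta_s,\theta')<\eta\quad\text{and}\quad\max_{s\le t\le s+\ell}\|\theta'_t-\theta_t\|>\epsilon .$$

Let $N(\ell)\le\infty$ be the number of starting times $s$ for which this happens. Let $U_{\epsilon,\eta}(\mathcal A)$ be the set of all paths $\theta$ for which

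$$\limsup_{\ell\to\infty}\ \ell^{-1}\log^+N(\ell)>0 .$$

This is a tail set, and it increases with $\eta$. A *cascade* is a sequence of nonempty sets of paths $\mathcal A_1,\mathcal A_2,\dots$ such that, for one fixed $\epsilon>0$,

$$\mathcal A_j\subset U_{\epsilon,2^{-j}}(\mathcal A_{j+1}),\qquad j=1,2,\dots$$

G: There is no cascade.

In a cascade the minimum has exponentially many occasions to escape. After using one, it again has exponentially many, at half the cost.

**Examples.** Suppose that $g_n$ has Lipschitz constant $\gamma_n\ge1$. If $\eta<\epsilon/4$ and $V_s(\theta)<\eta$, an escape on $[s,s+\ell]$ requires $\prod_{s\le n<s+\ell}\gamma_n>2$. Under the condition of [18] there are therefore no late escapes, and G holds. If $(\gamma_n-1)\log n\to0$, escapes may occur at all times, but $N(\ell)\le e^{o(\ell)}$, and G holds again.

Now let $K$ be the unit circle, and let $g_n$ be the flow of $\dot\varphi=1-\cos\varphi$ for time $a/\log(n+1)$, with $a>0$. Let $\mathcal A$ consist of the paths converging to the rest point. The orbit started at the angle $\eta/2$ belongs to $\mathcal A$ and reaches $\pi/2$ after a flow time $T=T(\eta)$. So, with $\epsilon=1$, every $\theta\in\mathcal A$ has $N(\ell)\ge e^{a\ell/T}-\ell-O(1)$. The constant sequence $\mathcal A$ is a cascade.

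## 4. ASYMPTOTIC CONVERGENCE

**Theorem 4.1.** Let $K\subset R^k$ be bounded and let $g_n:K\to R^k$ be arbitrary. The following are equivalent.

(i) Condition G holds.

(ii) There is a procedure with four observations per step, depending only on $K$ and $(g_n)$, that tracks for every path and for all regression functions and errors satisfying M1, M2 and E1.

(iii) Some procedure, with some fixed number of observations per step, tracks for every path whenever $M_n(x)=\frac12\|x-\theta_n\|^2+b_n$, the $b_n\in[-2,0]$ are unknown constants, and the errors are independent standard normal.

**Proof.** Clearly (ii) implies (iii). The implication from (i) to (ii) is proved in secs. 5 and 6. Here we show that (iii) implies (i).

Suppose that a procedure as in (iii) and a cascade both exist. Call a pair $(\theta,b)$ an environment. We construct environments $(\theta^j,b^j)$ and times $n_1<n_2<\cdots$ such that $\theta^j$ eventually equals a member of $\mathcal A_j$, and $b^j_n=0$ for $n\ge n_j$. Begin with $\theta^1\in\mathcal A_1$, $b^1=0$ and $n_1=1$.

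Given the $j$th environment, write $\theta=\theta^j$ and let $P$ be the resulting probability. There is $\beta>0$ such that the $(\epsilon,2^{-j})$-escapes of $\theta$ into $\mathcal A_{j+1}$ satisfy $N(\ell)\ge e^{2\beta\ell}$ for infinitely many $\ell$. Choose $0<a\le\epsilon/2$ with $2pa^2\le\beta/8$.

Let $\tau$ be the first time $n\ge n^*$ at which an observation point is farther than $a$ from $\theta_n$. Since the procedure tracks, we can fix $n^*\ge n_j$ so that $P(\tau=\infty)\ge3/4$.

For arbitrarily large $\ell$ there are at least $e^{\beta\ell}$ disjoint escape intervals $[s,s+\ell]$ with $s\ge n^*$. For one of them, the event $\Gamma=\{s\le\tau\le s+\ell\}$ has $P(\Gamma)\le e^{-\beta\ell}$. Let $\theta'\in\mathcal A_{j+1}$ be the corresponding escape, and choose $t_j\in[s,s+\ell]$ with $\|\theta'_{t_j}-\theta_{t_j}\|>\epsilon$. Put

$$\theta^{j+1}=\theta*_s\theta',\qquad n_{j+1}=s+\ell+1,$$

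and put $b^{j+1}_n=-\frac12\|\theta_n-\theta'_n\|^2$ on $[s,s+\ell]$ and $b_n^{j+1}=b_n^j$ elsewhere. Let $P'$ be the new probability.

The two regression functions agree before time $s$. On $[s,s+\ell]$ they differ by $\langle x-\theta_n,\theta_n-\theta'_n\rangle$, which has modulus at most $2a$ when $\|x-\theta_n\|\le a$.

Stop the experiment when the point that triggers $\tau$ has been chosen but not yet observed, or at the end of time $s+\ell$ if that comes first. The stopped record determines $\Gamma$. By the chain rule, the Kullback-Leibler divergence of $P'$ from $P$ on this record is at most $2pa^2(\ell+1)$. The data processing inequality gives

$$P'(\Gamma)\,\beta\ell\le\beta(\ell+1)/8+\log2 .$$

Hence $P'(\Gamma)\le1/4$ if $\ell$ was taken large. Also $P'(\tau<s)=P(\tau<s)\le1/4$. Therefore $P'(\tau>s+\ell)\ge1/2$, and so

$$P'\big(\|x_{t_j,1}-\theta^{j+1}_{t_j}\|>\epsilon/2\big)\ge1/2. \tag{4.1}$$

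All later environments agree with this one before time $n_{j+1}$, so they define a limiting environment. By (2.1), $V_1(\theta^{j+1})\le V_1(\theta^j)+2^{-j}$, so the limiting sequence is a path. In the limiting environment (4.1) holds for every $j$, and the procedure does not track. This contradiction proves (i). ∎

**Remarks.** A procedure that uses only differences of simultaneous observations, as KW procedures do, does not see the $b_n$. For such procedures the negative result holds with $b_n=0$.

The proof uses the $g_n$ only through the sums $V_s$ and (2.1). It is therefore unchanged if $g_n(x)$ is a nonempty set and the summands of $V_s$ are $\operatorname{dist}(\theta_{n+1},g_n(\theta_n))$. This covers a known, non-summable bound on the drift together with an unknown summable excess.

## 5. CONSTRUCTION OF THE PROCEDURE

Assume G. The spans of the differences must shrink, which weakens the observations, and the permissible rate of shrinking depends on the unknown path. We first reduce the paths to countably many models. The procedure will use them to anticipate escapes.

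### Models and dictionaries

For a tail set $\mathcal A$ let $d_s(x,\mathcal A)=\inf_{\theta'\in\mathcal A}J_s(x,\theta')$. This is 1-Lipschitz in $x$, or identically infinite if $\mathcal A$ is empty. By (2.1), every path $\theta$ satisfies

$$d_s(\theta_s,\mathcal A)\le V_s(\theta)+d_t(\theta_t,\mathcal A),\qquad s<t. \tag{5.1}$$

Since $V_s(\theta)\to0$, the limit $d(\theta,\mathcal A)=\lim_s d_s(\theta_s,\mathcal A)$ exists in $[0,\infty]$. It depends only on the tail of $\theta$, and it vanishes for $\theta\in\mathcal A$.

An *$\epsilon$-model* is a triple $(\mathcal A,\mathcal U,\delta)$ of two tail sets and a positive number, with $\mathcal U\supset U_{\epsilon,6\delta}(\mathcal A)$. A path $\theta$ *fits* the model if $\theta\in\mathcal A$ and $d(\theta,\mathcal U)>3\delta$.

**Lemma 5.1.** For every $\epsilon>0$ there are countably many $\epsilon$-models such that each path fits one of them.

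**Proof.** Let $\mathcal S$ be a nonempty tail set. We claim that $d(\theta,U_{\epsilon,\eta}(\mathcal S))>0$ for some $\theta\in\mathcal S$ and some $\eta>0$.

Suppose not. Then the sets $\mathcal A_j=U_{\epsilon,2^{-j}}(\mathcal S)$ are nonempty. Let $\theta'\in\mathcal S$ be an $(\epsilon,2^{-j})$-escape from some path on $[s,s+\ell]$. Since $d(\theta',\mathcal A_{j+1})=0$, there are $t>s+\ell$ and $\theta''\in\mathcal A_{j+1}$ with $J_t(\theta'_t,\theta'')$ as small as we wish. By (2.1), $\theta'*_t\theta''$ is then still such an escape, and it lies in $\mathcal A_{j+1}$. So $(\mathcal A_j)$ is a cascade, contrary to G.

Let $\mathcal S_0$ be the set of all paths. If $\mathcal S_\alpha$ is nonempty, use the claim to choose $\eta_\alpha$ and $\mathcal U_\alpha=U_{\epsilon,\eta_\alpha}(\mathcal S_\alpha)$ such that

$$\mathcal S_{\alpha+1}=\{\theta\in\mathcal S_\alpha:d(\theta,\mathcal U_\alpha)=0\}\ne\mathcal S_\alpha .$$

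At limit ordinals take intersections. All these sets are tail sets.

By (5.1), $d(\theta,\mathcal U)=0$ if and only if $d_s(\theta_s,\mathcal U)\le V_s(\theta)$ for every $s$. So the $\mathcal S_\alpha$ are closed in the topology generated by the functions $\theta\mapsto\theta_s$ and $\theta\mapsto V_s(\theta)$. This topology has a countable base. Hence the strictly decreasing sequence reaches the empty set at a countable ordinal.

Every path lies in some $\mathcal S_\alpha\setminus\mathcal S_{\alpha+1}$. The models $(\mathcal S_\alpha,\mathcal U_\alpha,\delta)$ with rational $0<\delta\le\eta_\alpha/6$ therefore suffice. ∎

For a given model define the *bundle*

$$\mathcal A(s,z)=\{\theta'\in\mathcal A:J_s(z,\theta')<5\delta\}.$$

Choose one of its members as the *forecast* $f^{s,z}$, taking the zero sequence if the bundle is empty. When a model is under discussion, escapes and $N(\ell)$ refer to $(\epsilon,6\delta)$-escapes into $\mathcal A$. The definitions give the following fact.

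> (B) If $\|z-\theta_s\|\le\delta$ and $\theta$ has no escape on $[s,s+\ell]$, then every member of $\mathcal A(s,z)$ is within $\epsilon$ of $\theta$ throughout $[s,s+\ell]$.

**Lemma 5.2.** Let $\epsilon,\lambda>0$. For each finite time interval $I$ there is a nonempty *dictionary* of at most $e^{\lambda|I|}$ *words* $w:I\to\mathbb B$, with the following property. For every path $\theta$, if $\min I$ and $|I|$ are both large enough, some word is within $\epsilon$ of $\theta$ throughout $I$.

**Proof.** Number the models of Lemma 5.1 by $m=1,2,\dots$ Let $G_m$ be a finite $\delta_m$-net of $K$, and choose an integer $L_m\ge1$ with $|G_m|\le e^{\lambda L_m/4}$.

For each $m\le e^{\lambda|I|/2}$ with $L_m\le|I|$, cut $I$ into at most $2|I|/L_m$ pieces of length at most $L_m$. Include all words that, on each piece, equal a forecast $f^{s,z}$ with $z\in G_m$, where $s$ is the beginning of the piece. Each $m$ contributes at most $e^{\lambda|I|/2}$ words. If no $m$ qualifies, take the zero word.

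Let $\theta$ fit model $m$. Then $\theta\notin\mathcal U_m$, so $N(L_m)<\infty$. For large $s$ there is thus no escape on $[s,s+L_m]$, and the bundle at the net point nearest to $\theta_s$ contains $\theta$. Now apply (B). ∎

### Levels and observations

The procedure has levels $j=1,2,\dots$, and level $j$ starts at time $j$. Before the observations of time $n$ it supplies a prediction $H_n^j\in\mathbb B$, defined below. Put $X_n^0=0$. Let $X_n^j$ be the projection of $H_n^j$ on the ball of radius $3\cdot2^{-j}$ about $X_n^{j-1}$. The estimate of $\theta_n$ is $X_n=X_n^n\in\mathbb B$.

Each level divides its time into *windows*, within which it runs *stages*. A stage of level $j$ has an integer *order* $h\ge j$, and at each time it proposes a point $z_n\in\mathbb B$.

At time $n$ draw a level $j_n$, with $P(j_n=j)=2^{-j}$, and independently a uniformly distributed coordinate vector $e$. If level $j_n$ is not in a stage, make the four observations at $X_n$ and discard them. Otherwise observe at the pair of points $z_n\pm e/h$ twice, and let $Q,Q'$ be the two difference quotients.

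Write $[u]$ for $u$ truncated to $[-h^5,h^5]$ and rounded toward zero to a multiple of $1/h$. Level $j=j_n$ receives

$$F_n=2^jk\,[Q]\,e,\qquad Z_n=2^jk\,[QQ'],$$

and every other level receives $F_n=0$, $Z_n=0$. These estimate the gradient and its squared norm. Both are bounded by

$$B_h=2^hkh^5.$$

Because of the rounding, all internal variables take countably many values, so the procedure is measurable.

### Stages

Let $\lambda_h=1/(16h^4B_h^2)$. A stage of order $h$ on an interval $I$ of length $T$ uses the dictionary of Lemma 5.2 with $\epsilon=1/h$ and $\lambda=\lambda_h$.

At time $n\in I$, let $y_n$ be the mean of the values $w_n$ with weights proportional to

$$\exp\Big(-\frac1{hB_h^2}\sum_{u\in I,\,u<n}\langle F_u,w_u\rangle\Big).$$

Let $z_n$ be the projection of $y_n$ on the ball of radius $r_n$ about $X_n$. The radius starts at zero and follows

$$r_{n+1}=\max\Big\{0,\ r_n+\frac hT\langle F_n,z_n-y_n\rangle\Big\}. \tag{5.2}$$

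The *score* of the stage is $S=T^{-1}\sum_{n\in I}Z_n$.

### Windows

Level $j$ uses the models of Lemma 5.1 for $\epsilon_j=2^{-j-1}/\sqrt k$, numbered by $m$. It goes through a fixed list in which each model occurs infinitely often. Its windows are consecutive, and each belongs to the current model. Every model keeps its own window length, initially 1, and its own counts, also while it is not in use.

Consider the $\nu$th window of length $\ell$ belonging to model $m=(\mathcal A,\mathcal U,\delta)$. An order $h\ge j$ is *eligible* if $T=2^{-h}\ell$ satisfies

$$6e^{-\lambda_hT}\le(hjm\nu\ell)^{-2}. \tag{5.3}$$

This implies $T\ge1/\lambda_h\ge h^2B_h$. The lengths $\ell$ will be powers of 2, so $T$ is an integer, and the eligible stages fit into the window together.

Run the eligible stages one after another, in decreasing order of $h$. Stop before the stage of order $h$ if a stage already run in this window has score at most $1/h$. The pairs $(s,z_s)$ of a stage with least score are the *fixes* of the window.

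A fix is *steady* if any two members of $\mathcal A(s,z_s)$ are within $2\epsilon_j$ of each other throughout $[s,s+5\ell]$. At its end the window is classified as follows.

1. It is *rejected* if no order was eligible, or if fewer than half of its fixes satisfy
$$d_s(z_s,\mathcal A)<2\delta<d_s(z_s,\mathcal U). \tag{5.4}$$
2. It is *calm* if it is not rejected and at least half of its fixes are steady.
3. It is *restless* otherwise.

The model's length is halved after a restless window and doubled after any other. A window of length 1 is always rejected. After a rejection, the next model in the list takes over.

Finally, take the steady fixes of the level's last completed calm window. The prediction $H_n^j$ is the coordinatewise median of their forecasts $f_n^{s,z_s}$, projected on $\mathbb B$. Until a calm window has been completed it is zero.

## 6. CONVERGENCE OF THE PROCEDURE

Fix a path, regression functions and errors satisfying M1, M2 and E1. Let $E_n$ denote expectation given everything before the draws of time $n$. The letter $C$ denotes constants depending only on $k,A,\sigma$.

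In a stage of order $h$,

$$\|E_nF_n-D_n(z_n)\|\le C/h,\qquad\big|E_nZ_n-\|D_n(z_n)\|^2\big|\le C/h. \tag{6.1}$$

To see this, condition also on the draws. The mean $q$ of $Q$ is within $A/h$ of $\langle D_n(z_n),e\rangle$, and $\|D_n(z_n)\|\le2A$. By E1, $QQ'$ has mean $q^2$, and both $Q$ and $QQ'$ have second moment at most $Ch^4$. Truncation and rounding change the means by at most $C/h$. Averaging over the draws gives (6.1).

Call a stage *regular* if, for each of the sequences

$$Z_n,\qquad\langle F_n,z_n-y_n\rangle,\qquad\langle F_n,z_n-w_n\rangle\quad(w\text{ a word}),$$

every partial sum differs from the corresponding sum of conditional means by at most $T/h^2$. The terms are bounded by $2B_h$. By the maximal Hoeffding-Azuma inequality [5, Appendix A], each sequence fails with conditional probability at most

$$2\exp\big(-T/(8h^4B_h^2)\big)=2e^{-2\lambda_hT}.$$

So a stage is irregular with conditional probability at most $6e^{-\lambda_hT}$. Each label $(h,j,m,\nu,\ell)$ is used at most once. By (5.3) and the Borel-Cantelli lemma, with probability one only finitely many stages, over all levels together, are irregular. We fix such an outcome. The rest of the proof is deterministic.

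**Lemma 6.1.** There is a function $\omega(h)\to0$ such that regular stages of order $h$ have the following properties.

(a) $\big|S-T^{-1}\sum_I\|D_n(z_n)\|^2\big|\le C/h$.

(b) If some word is within $1/h$ of $\theta$ on $I$, then $S\le\omega(h)$.

(c) For each $\rho\in(0,1)$ there is $\rho'\in(0,\rho/4]$, the same for all stages, such that $h\ge1/\rho'$ and $\max_I\|X_n-\theta_n\|\le\rho'$ imply $\max_Ir_n\le2\rho$.

**Proof.** Part (a) follows from regularity and (6.1).

For (b) we use the regret bound for exponential weights [5, Theorem 2.2]. With $W$ words, rate $a$ and linear losses in $[-B,B]$, the regret over $T$ steps is at most $a^{-1}\log W+aTB^2/2$. For the given word this yields

$$\sum_I\langle F_n,y_n-w_n\rangle\le T/h.$$

The steps of (5.2) are at most $2/h$. The radius does not move when $r_n\ge2$, since then $z_n=y_n$. Hence the radius never exceeds 4, and summing (5.2) gives

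$$\sum_I\langle F_n,z_n-y_n\rangle\le4T/h.$$

Add the two bounds, and use regularity, (6.1) and $\|w_n-\theta_n\|\le1/h$. We obtain

$$T^{-1}\sum_I\langle D_n(z_n),z_n-\theta_n\rangle\le C/h.$$

The terms are nonnegative by M2. So the proportion of times with $\|z_n-\theta_n\|\ge\rho$ is at most $C/(h\kappa(\rho))$. By M1 and (a),

$$S\le\inf_{0<\rho<1}\Big(A^2\rho^2+\frac{C}{h\kappa(\rho)}\Big)+\frac Ch=:\omega(h),$$

and this tends to zero.

For (c), suppose that $r_n\ge\rho$ and $z_n\ne y_n$. Then $\|z_n-X_n\|=r_n$ and $\|z_n-\theta_n\|\ge\rho/2$. Hence, if $\rho'$ is small,

$$\langle E_nF_n,z_n-X_n\rangle\ge\kappa(\rho/2)-2A\rho'-C/h\ge0.$$

The vector $z_n-y_n$ is a negative multiple of $z_n-X_n$. So $E_n\langle F_n,z_n-y_n\rangle\le0$ whenever $r_n\ge\rho$.

Each excursion of the radius in $[\rho,\infty)$ begins below $\rho+2/h$. During it the maximum in (5.2) is inactive, and by regularity the radius gains at most $(h/T)(2T/h^2)=2/h$. Thus $r_n\le\rho+4/h\le2\rho$. ∎

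Parts (a) and (b) require nothing of $X_n$. We may therefore study each level separately.

Call a window *$\rho$-good* if it runs at least one stage, all its stages have order greater than $1/\rho$, and at least nine tenths of its fixes satisfy $\|z_s-\theta_s\|\le\rho$.

**Lemma 6.2.** For each level $j$ and each $\rho>0$ there are $h^*\ge j$ and $\ell^*$ such that every window of length at least $\ell^*$ in which $h^*$ is eligible is $\rho$-good.

**Proof.** We may assume $\rho<1$. Choose $t\ge1/\rho$ with $(1+C)/t\le\kappa(\rho)^2/40$, where $C$ is the constant of Lemma 6.1(a). Choose $h^*>\max(t,j)$ with $\omega(h^*)\le1/t$.

A window of length $\ell$ begins no earlier than time $\ell$, since its model has already used the lengths $1,2,4,\dots,\ell/2$. So in a sufficiently long window all stages are regular. By Lemma 5.2, the dictionary of order $h^*$ then also contains a word within $1/h^*$ of $\theta$.

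Either the stage of order $h^*$ is run and has score at most $1/t$, or the window stops earlier with a score at most $1/h^*$. In both cases no stage of order at most $t$ is run, and the least score is at most $1/t$.

By Lemma 6.1(a), the mean of $\|D_s(z_s)\|^2$ over the fixes is at most $\kappa(\rho)^2/40$. A fix farther than $\rho$ from $\theta_s$ has $\|D_s(z_s)\|\ge\kappa(\rho)/2$. At most one tenth of the fixes can be of this kind. ∎

**Lemma 6.3.** Fix a level and one of its models $(\mathcal A,\mathcal U,\delta)$. The model uses each length only finitely often. If $\theta\notin\mathcal U$, then for every $\rho>0$ all but finitely many of its windows are $\rho$-good.

**Proof.** Let $R(\ell)$ be the number of the model's restless windows of length $\ell$ completed so far. Between two doublings from $\ell$ there must be a halving from $2\ell$. So when the $\nu$th window of length $\ell$ begins,

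$$\nu\le R(\ell)+R(2\ell)+2. \tag{6.2}$$

For fixed $\ell$ and large $\nu$ no order is eligible, and the window is rejected. Hence each $R(\ell)$ stays bounded, and (6.2) proves the first assertion.

Let $\theta\notin\mathcal U$. Then

$$\bar\nu(\ell):=N(5\ell)+N(10\ell)+2=e^{o(\ell)}.$$

Take $h^*,\ell^*$ from Lemma 6.2 with $\rho=\delta$. By (5.3) we can enlarge $\ell^*$ so that $h^*$ is eligible whenever $\ell\ge\ell^*$ and $\nu\le\bar\nu(\ell)$.

We show, by induction in order of time, that every window of length $\ell\ge\ell^*$ has $\nu\le\bar\nu(\ell)$. Suppose this holds for all earlier such windows. They are then $\delta$-good. If one of them is restless and has length $\ell'$, it contains a fix that is not steady and has $\|z_s-\theta_s\|\le\delta$. By (B), $\theta$ has an escape on $[s,s+5\ell']$. Different windows give different times $s$, so $R(\ell')\le N(5\ell')$ for all $\ell'\ge\ell^*$. Now (6.2) completes the induction.

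Thus every fixed order $h\ge j$ is eligible in all sufficiently long windows of the model. Lemma 6.2 and the first assertion finish the proof. ∎

**Lemma 6.4.** Each level $j$ rejects only finitely many windows, and its final model has $\theta\notin\mathcal U$. Moreover $\|H_n^j-\theta_n\|\le2^{-j}$ for all large $n$.

**Proof.** Call a fix *accurate* if $\|z_s-\theta_s\|\le\delta$, where $\delta$ belongs to the current model.

If there were infinitely many rejections, a model that $\theta$ fits would be rejected infinitely often. By Lemma 6.3 its late windows are $\delta$-good. For large $s$, an accurate fix satisfies

$$d_s(z_s,\mathcal A)\le\delta+V_s(\theta)<2\delta,\qquad d_s(z_s,\mathcal U)\ge d_s(\theta_s,\mathcal U)-\delta>2\delta.$$

So these windows are not rejected, a contradiction.

Let $(\mathcal A,\mathcal U,\delta)$ be the final model. The path need not fit it. By Lemma 6.3 its window lengths tend to infinity. The first window of each length has $\nu=1$, so by (5.3) and Lemma 6.2 it is $\delta$-good once the length is large. Such late windows are not rejected, so they contain accurate fixes satisfying (5.4). Letting $s\to\infty$ along these fixes gives

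$$d(\theta,\mathcal A)\le3\delta,\qquad d(\theta,\mathcal U)\ge\delta. \tag{6.3}$$

Hence $\theta\notin\mathcal U$, and all late windows are $\delta$-good by Lemma 6.3.

Consider an accurate fix in a window of length $\ell$, so late that $V_s(\theta)<\delta/2$. By (6.3) there are $t>s+5\ell$ and $\theta'\in\mathcal A$ with $J_t(\theta_t,\theta')<7\delta/2$. By (2.1), the bundle $\mathcal A(s,z_s)$ contains $\theta*_t\theta'$, which equals $\theta$ on $[s,s+5\ell]$. If the fix is also steady, its forecast is therefore within $2\epsilon_j$ of $\theta$ on that interval.

In a late calm window $[u-\ell,u)$, at least four fifths of the steady fixes are accurate. The median of their forecasts is thus within $2\epsilon_j\sqrt k=2^{-j}$ of $\theta_n$ for $u\le n\le u+4\ell$. Projection on $\mathbb B$ preserves this bound.

The following windows have lengths $2\ell,\ell,\ell/2,\dots$ up to and including the next calm one. There is a next calm one, because there are no more rejections. Their total length is less than $4\ell$, so every late time is covered. ∎

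**Completion of the proof of Theorem 4.1.** Fix $j$. For large $n$, Lemma 6.4 gives $X_n^i=H_n^i$ for all $i\le j$. Hence

$$\|X_n-\theta_n\|\le2^{-j}+\sum_{i>j}3\cdot2^{-i}=4\cdot2^{-j}.$$

So $X_n-\theta_n\to0$.

It remains to treat the observation points. Fix $\rho\in(0,1)$ and take $\rho'$ from Lemma 6.1(c). Stages of order less than $1/\rho'$ occur only at the finitely many levels $j<1/\rho'$. By Lemmas 6.3 and 6.4 there are finitely many such stages. Also, only finitely many stages are irregular or contain a time with $\|X_n-\theta_n\|>\rho'$.

In every other stage $r_n\le2\rho$ and $1/h\le\rho$. So all late observation points are within $3\rho$ of $X_n$. Since $\rho$ is arbitrary, the procedure tracks. ∎

## 7. LAWS THAT DO NOT DEPEND ON TIME

Let $g_n=g$, and call $g$ *trackable* if the statements of Theorem 4.1 hold. For $x,y\in\bar K$, a *chain from $x$ to $y$* is a sequence $x_0,\dots,x_L$ in $K$, with $L\ge0$. Its *cost* is

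$$\|x-x_0\|+\sum_{i<L}\|x_{i+1}-g(x_i)\|+\|x_L-y\|.$$

A chain to $y$ and a chain from $y$ are joined by deleting the last term of the first. The resulting cost is at most the sum of the costs. Write $x\leadsto y$ if there are chains of arbitrarily small cost from $x$ to $y$. This relation is reflexive, transitive and closed.

A point $x$ is a *fork* if there is $\epsilon>0$ with the following property. For every $\eta>0$ there are two chains $(x_i)$ and $(x'_i)$ from $x$ to $x$, each of cost less than $\eta$, with $\|x_i-x'_i\|>\epsilon$ at some common index $i$.

**Theorem 7.1.** A map $g:K\to R^k$ on a bounded set $K$ is trackable if and only if it has no fork.

**Proof.** Let $x$ be a fork, and let $\mathcal A$ be the set of paths having $x$ as a cluster point. For $\eta<\epsilon/2$ the chains in the definition have $L\ge1$. Joining infinitely many of them, with summable costs, produces a member of $\mathcal A$.

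Let $\theta\in\mathcal A$ and $\eta<\epsilon/8$. Fix two chains and an index $i$ as in the definition, and continue each by further loops of total cost less than $\eta$. Start them at any of the infinitely many times $s$ with $\|\theta_s-x\|<\eta$. This gives two members of $\mathcal A$ with $J_s(\theta_s,\cdot)<3\eta$ that are more than $\epsilon-4\eta$ apart at time $s+i$. One of them is an $(\epsilon/4,3\eta)$-escape. So $N(i)=\infty$, and the constant sequence $\mathcal A$ is a cascade.

Conversely, let $(\mathcal A_j)$ be a cascade. Put

$$\Lambda_i=\{\theta_s:\ \theta\in\mathcal A_j\text{ for some }j\ge i,\ V_s(\theta)<2^{-i}\},\qquad\Lambda=\bigcap_i\bar\Lambda_i.$$

The sets $\Lambda_i$ are nonempty and decreasing, so $\Lambda$ is nonempty and compact. By compactness and Zorn's lemma, one of the closed sets $\{y\in\Lambda:x\leadsto y\}$, $x\in\Lambda$, is minimal. Fix such an $x$. Then $y\in\Lambda$ and $x\leadsto y$ imply $y\leadsto x$.

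For each $i$ choose $\theta,j,s$ as in the definition of $\Lambda_i$, with $\|\theta_s-x\|<2^{-i}$. The path $\theta$ has $(\epsilon,2^{-j})$-escapes starting arbitrarily late. Take one, $\theta'\in\mathcal A_{j+1}$, starting at $s'>s$, with $\|\theta'_t-\theta_t\|>\epsilon$ at some $t\ge s'$.

On $[s,t]$ the paths $\theta$ and $\theta*_{s'}\theta'$ are chains of equal length from $x$ to $\theta_t$ and to $\theta'_t$. Their costs are less than $3\cdot2^{-i}$, and both endpoints lie in $\Lambda_i$.

Along a subsequence the endpoints converge to points $y,y'\in\Lambda$. Then $x\leadsto y$ and $x\leadsto y'$, and hence $y\leadsto x$ and $y'\leadsto x$. Appending cheap return chains shows that $x$ is a fork, with $\epsilon/2$ in place of $\epsilon$. Theorem 4.1 completes the proof. ∎

**Corollary 7.2.** Let $K$ be compact and $g:K\to K$ continuous.

(a) If $g$ is trackable, its iterates are equicontinuous on every $\omega$-limit set, and its topological entropy is zero.

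(b) If $g$ has finitely many chain recurrent points, it is trackable.

**Proof.** (a) Any two points of an $\omega$-limit set satisfy $x\leadsto y$. If equicontinuity fails on the set, it contains pairs of points, converging to one point $x$, whose orbits later separate by a fixed $\epsilon$. Both orbits can return cheaply to $x$, so $x$ is a fork. The support of an ergodic measure is an $\omega$-limit set, and an equicontinuous map has entropy zero. The variational principle [13] gives the last assertion.

(b) As the cost tends to zero, the terms of loops with $L\ge1$ accumulate only at chain recurrent points. These form a finite invariant set. By continuity, a sufficiently cheap loop at $x$ therefore stays uniformly close to the orbit of $x$. So there is no fork. ∎

Part (b) includes all Morse-Smale diffeomorphisms, whatever their Lipschitz constants. The next result shows that trackability is not a topological invariant.

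**Corollary 7.3.** Let $K$ be the unit circle. Suppose that $\phi\circ g=\phi+\alpha$, where $\phi:K\to R/\mathbb Z$ is a homeomorphism and $\alpha$ is irrational. Then $g$ is trackable if and only if $\phi$ is Lipschitz.

**Proof.** Let $|\cdot|$ denote distance from zero in $R/\mathbb Z$. If $\phi$ has Lipschitz constant $c$, a chain from $x$ of cost less than $\eta$ satisfies $|\phi(x_i)-\phi(x)-i\alpha|\le c\eta$. Since $\phi^{-1}$ is uniformly continuous, there is no fork.

Suppose that $\phi$ is not Lipschitz, and let $\eta>0$. Choose $u,u'$ with

$$\|u-u'\|<\eta\Delta,\qquad\Delta=|\phi(u')-\phi(u)|\le1/2.$$

Fix any $x$. Its orbit is dense, so it reaches a point so near $u$ that a jump smaller than $\eta\Delta$ changes $\phi$ by exactly $\phi(u')-\phi(u)$. Make this jump, and repeat until $q=\lceil1/(4\Delta)\rceil$ jumps have been made.

Since $1/4\le q\Delta\le3/4$, the cost is less than $\eta$, and the phase now differs from that of the unperturbed orbit by at least $1/4$. The two points are therefore separated by a distance bounded below independently of $\eta$. Both chains can return to $x$ at arbitrarily small cost. So $x$ is a fork. ∎

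By the theorem of Herman and Yoccoz [21], an orientation-preserving $C^\infty$ circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation. It is therefore trackable. Arnold [1] constructed analytic circle diffeomorphisms with irrational rotation number and singular conjugacy; see also [13, Chapter 12]. These have zero entropy and equicontinuous iterates, yet they are not trackable.

## REFERENCES

[1] Arnold, V.I. (1961), Small denominators I. Mappings of the circle onto itself. Izv. Akad. Nauk SSSR Ser. Mat. 25, 21-86.

[2] Besbes, O., Gur, Y. and Zeevi, A. (2015), Non-stationary stochastic optimization. Oper. Res. 63, 1227-1244.

[3] Bianchin, G. and Van Scoy, B. (2024), The internal model principle of time-varying optimization. arXiv:2407.08037.

[4] Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021), A theory of universal learning. Proc. 53rd ACM Symposium on Theory of Computing.

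[5] Cesa-Bianchi, N. and Lugosi, G. (2006), Prediction, Learning, and Games. Cambridge University Press.

[6] Chen, H.F. and Uosaki, K. (1998), Convergence analysis of dynamic stochastic approximation. Systems Control Lett. 35, 309-315.

[7] Cutkosky, A. and Orabona, F. (2018), Black-box reductions for parameter-free online learning in Banach spaces. Proc. 31st Conference on Learning Theory.

[8] Cutler, J., Drusvyatskiy, D. and Harchaoui, Z. (2021), Stochastic optimization under distributional drift. arXiv:2108.07356.

[9] Dupač, V. (1965), A dynamic stochastic approximation method. Ann. Math. Statist. 36, 1695-1702.

[10] Dupač, V. (1966), Stochastic approximations in the presence of trend. Czechoslovak Math. J. 16, 454-462.

[11] Easton, R. (1978), Chain transitivity and the domain of influence of an invariant set. Lecture Notes in Math. 668, 95-102.

[12] Hall, E.C. and Willett, R.M. (2015), Online convex optimization in dynamic environments. IEEE J. Sel. Top. Signal Process. 9, 647-662.

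[13] Katok, A. and Hasselblatt, B. (1995), Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press.

[14] Kiefer, J. and Wolfowitz, J. (1952), Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23, 462-466.

[15] Lalley, S.P. and Nobel, A.B. (2006), Denoising deterministic time series. arXiv:nlin/0604052.

[16] Ruppert, D. (1979), A new dynamic stochastic approximation procedure. Ann. Statist. 7, 1179-1195.

[17] Sorour, E. (1978), On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika 14, 28-37.

[18] Sorour, E., On dynamic Kiefer-Wolfowitz stochastic approximation procedures. Military Technical College, Cairo.

[19] Uosaki, K. (1974), Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2, 1042-1048.

[20] Wu, C. and Santhanam, N. (2020), Prediction with eventual almost sure guarantees. arXiv:2001.03710.

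[21] Yoccoz, J.-C. (1984), Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne. Ann. Sci. École Norm. Sup. 17, 333-359.
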